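# Arbitrarily slow asynchronous sampling in distributed optimization with delays, and the symmetry that prevents it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the proportional–integral optimization algorithm with delayed sampled-data needs fast sampling when the agents' clocks may be chosen. The digraph is weight-balanced and strongly connected, and the costs are strongly convex with Lipschitz gradients. The coupling gains $k,\alpha$ are fixed, and each agent has a known, constant, positive delay. Synchronous sampling fails beyond a finite period, however small the gradient gain is. For asynchronous sampling there is a dichotomy. Call the network *blocked* if its weights are symmetric and its delays are all equal and at least $k/\alpha$. Suppose it is not blocked and the delays avoid one explicit algebraic hypersurface. Then bounded offsets, added to a clock of any sufficiently long period, give global exponential convergence for all costs, provided the gradient gain is small. In a blocked network, no schedule whose intervals are bounded and at least four delays long has this property. For quadratic costs with commuting Hessians, offsets adapted to the Hessians work for all gains and delays, at a rate independent of the period.

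**Keywords:** Distributed optimization; Asynchronous sampling; Time-delay; Multi-agent system

## 1. Introduction

In distributed optimization, a network of agents minimizes a sum of private costs by exchanging local estimates. Over digital links these estimates are sent at isolated instants and arrive late. It is therefore important to know how rarely, and how late, a given algorithm can afford to communicate.

For the proportional–integral algorithm, Kia, Cortés and Martínez [1] gave an admissible period for synchronous communication, and delays were treated by matrix inequalities in [2]. Yan, Yu and Xia [3] combined sampling and delay on weight-balanced digraphs, with one theorem for synchronous clocks and one for asynchronous clocks. Asynchrony appears there as a handicap. The second theorem is the more restrictive, and its conditions force the longest sampling interval plus the largest delay below $1/(\sqrt6\,k\|L\|)$. Here $k$ is the proportional gain and $L$ is the Laplacian.

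Related analyses of asynchronous links [4,5] and event-triggered schemes [6,7] also rely on keeping the held values close to the current states. Consensus with arbitrary bounded update intervals is known for a different protocol, in which each agent feeds back its own current state [8]. Desynchronized updates or varying intervals can stabilize particular linear systems [9,10], and time-varying weights can give consensus in finite time [11]. None of these results says whether the limits on sampling and delay in [3] persist when the coupling is fixed and the clocks are chosen well.

This paper addresses that question for known, constant, positive delays. Its contributions are the following.

1. Synchronous sampling has a finite limit, uniformly for small gradient gains and already for quadratic costs (Theorem 1).
2. Asynchronous sampling has no such limit if the weights are not symmetric, or the delays are not all equal, or their common value is below $k/\alpha$, where $\alpha$ is the integral gain (Theorem 2). This needs the genericity condition (4) and a small gradient gain. One periodic schedule serves all costs, dimensions and initial states. In the first two cases the delays may be arbitrarily large.
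3. For quadratic costs with commuting Hessians, a schedule adapted to the Hessians needs no condition on the gains or delays (Theorem 3).
4. With symmetric weights and a common delay of at least $k/\alpha$, every schedule whose intervals are bounded and at least four delays long fails for small gradient gains (Theorem 4).

Thus one-way links and unequal delays, usually regarded as complications, are what allow timing to compensate a large delay. The bounds in [2–5] hold for all sufficiently fast schedules, whereas our positive results concern schedules designed offline. The device of annihilating a basis one vector at a time is standard in deadbeat control of switched systems; see [12].

Section 2 sets up the problem, Section 3 contains the theorems and proofs, Section 4 gives examples, and Section 5 concludes.

*Notations:* $\mathbf 1$ is the all-ones vector, $Z=\mathbf 1^\perp\subset\mathbb R^N$, $\circ$ is the entrywise product, and $s^\pm=\max(\pm s,0)$. Norms are Euclidean. We write $L$ also for $L\otimes I_m$.

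## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Consider $N\ge2$ agents with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, then $i$ receives from its *in-neighbor* $j$. The Laplacian $L=[\ell_{ij}]$ is given by $(L\sigma)_i=\sum_ja_{ij}(\sigma_i-\sigma_j)$. For a strongly connected, weight-balanced digraph, $\ker L=\mathbb R\mathbf 1$, the matrix $L$ maps $Z$ bijectively onto itself, and

$$\sum_{i,j}a_{ij}(\sigma_i-\sigma_j)=0,\qquad \sigma^\top L\sigma=\frac12\sum_{i,j}a_{ij}(\sigma_i-\sigma_j)^2.\tag{1}$$

**Lemma 1.** *Let $\alpha,\bar\tau>0$ and $0\le k\le\alpha\bar\tau$. Let $\varphi$ be a compactly supported real step function whose jump times $r_1<r_2<\cdots$ satisfy $r_{n+2}-r_n\ge4\bar\tau$. Then*

$$\int_{\mathbb R}\varphi(t)\Big[\alpha\int_0^{\bar\tau}\varphi(t-s)\,ds-k\varphi(t-\bar\tau)\Big]dt\ge0 .$$

**Proof.** Let $d_n$ be the jumps and $R(s)=\int\varphi(t)\varphi(t-s)\,dt$. For $0\le s\le2\bar\tau$,

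$$2\big(R(0)-R(s)\big)=\int\big(\varphi(t)-\varphi(t-s)\big)^2dt=s\sum_nd_n^2+2\sum_nd_nd_{n+1}(s-r_{n+1}+r_n)^+ .$$

The pairs $\{n,n+1\}$ with $r_{n+1}-r_n<s$ are disjoint, so the derivative of the right side is a sum of squares. Hence $R$ is nonincreasing on $[0,2\bar\tau]$, and

$$\int_0^{\bar\tau}R\ \ge\ \int_0^{2\bar\tau}\Big(1-\frac{s}{2\bar\tau}\Big)R(s)\,ds=\frac1{4\bar\tau}\int\Big(\int_t^{t+2\bar\tau}\varphi\Big)^2dt\ \ge0 .$$

The integral in the statement equals $\alpha\int_0^{\bar\tau}R-kR(\bar\tau)\ge(\alpha-k/\bar\tau)\int_0^{\bar\tau}R\ge0$. □

### 2.2. Problem statement

The agents seek the minimizer $x^*$ of $\sum_if_i$ on $\mathbb R^m$. The two assumptions of [3] are in force throughout.

**Assumption 1.** Every $f_i$ is $\underline m$-strongly convex and has a $\bar\rho$-Lipschitz gradient, where $0<\underline m\le\bar\rho$.

**Assumption 2.** The digraph is strongly connected and weight-balanced.

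Agent $i$ has a delay $\tau_i>0$. Put $\tau=(\tau_1,\dots,\tau_N)^\top$ and $\bar\tau=\max_i\tau_i$. A *schedule* gives each agent sampling instants $0=t_0^i<t_1^i<\cdots$ with intervals in $[T_{\min},T_{\max}]$, where $\bar\tau<T_{\min}\le T_{\max}<\infty$. The held value is $y_i(t)=x_i(t_l^i)$ on $[t_l^i+\tau_i,t_{l+1}^i+\tau_i)$, and $y_i=x_i(0)$ on $[0,\tau_i)$. With gains $k,\alpha,\gamma>0$, the algorithm [3, Eq. (35)] is

$$\dot x_i=-k(Ly)_i-w_i-\gamma\nabla f_i(x_i),\qquad \dot w_i=\alpha(Ly)_i,\qquad w_i(0)=0 .\tag{2}$$

In the proofs we translate $\mathbb R^m$ so that $x^*=0$. Put $z_i=-w_i-\gamma\nabla f_i(0)$, $\Psi_i=\nabla f_i(x_i)-\nabla f_i(0)$ and $\xi=(x,z,y)$. Then $\sum_iz_i=0$ and

$$\dot x=-\gamma\Psi+z+ku,\qquad\dot z=\alpha u,\qquad u=-Ly .\tag{3}$$

**Definition 1.** Fix $L,k,\alpha,\tau$. A schedule is *universal* if there is $\gamma_0>0$ such that all $x_i(t)\to x^*$, for every dimension, every initial state and all costs satisfying Assumption 1, whenever $\gamma\bar\rho\le\gamma_0$.

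**Definition 2.** The network is *blocked* if $L=L^\top$ and $\tau_1=\dots=\tau_N\ge k/\alpha$.

Our problem is to decide when universal schedules with arbitrarily large $T_{\min}$ exist. We use the condition

$$\sum_{i=1}^N\prod_{j\ne i}(k-\alpha\tau_j)\ne0 .\tag{4}$$

It holds, for example, when all delays lie strictly on the same side of $k/\alpha$. For a common delay it excludes only the value $k/\alpha$.

## 3. Main results

### 3.1. Synchronous sampling

For quadratic costs, $\gamma\Psi=Cx$ with $C$ symmetric and block diagonal. While $y$ is constant, (3) gives

$$x(s)=e^{-Cs}x(0)+h(C,s)z(0)+p(C,s)u,\qquad z(s)=z(0)+\alpha su,\tag{5}$$

where $h(c,s)=\int_0^se^{-cr}dr$ and $p(c,s)=kh(c,s)+\alpha\int_0^sh(c,r)\,dr$.

**Theorem 1.** *Fix $L,k,\alpha,\tau,\underline m,\bar\rho$ and $\bar\gamma>0$. There is $T_0$ such that (2) has an unbounded trajectory for all quadratic costs satisfying Assumption 1, all $0<\gamma\le\bar\gamma$, and every schedule with common instants $t_l^i=t_l$ and $T_{\min}\ge T_0$.*

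**Proof.** Write $h=h(\gamma\bar\rho,s)$, $p=p(\gamma\bar\rho,s)$, $\chi=\bar\rho/\underline m$ and $h_0=h(\bar\gamma\bar\rho,1)$. As a function of $c$, $h(c,s)$ decreases and $ch(c,s)$ increases. As a function of $s$, it is concave. Thus for $s\ge1$,

$$\|h(C,s)\|\le\chi h,\qquad pI\le p(C,s)\le\chi pI,\qquad p\ge\alpha sh/2,\qquad h\ge h_0 .$$

Let $s_0$ be the least singular value of $L$ on $Z$. Over $[t_l,t_l+\bar\tau]$ the norm of $\xi$ grows by at most a factor $K_1=K_1(L,k,\alpha,\bar\tau)$, and at the end of this interval $u=-Lx(t_l)$. Put $K=2K_1(\chi+2/h_0)/s_0$.

Suppose that $0<\|\xi\|\le K\|u\|$ at time $t_l+\bar\tau$, and let $s=t_{l+1}-t_l-\bar\tau$. By (5), $x(t_{l+1})=p(C,s)u+o(p)\|u\|$, uniformly as $s\to\infty$. Since $u$ is orthogonal to $\ker L$,

$$\|Lx(t_{l+1})\|\ge s_0\frac{u^\top x(t_{l+1})}{\|u\|}\ge(s_0-o(1))\,p\|u\|,\qquad \|\xi(t_{l+1})\|\le\Big(\chi+\frac2{h_0}+o(1)\Big)p\|u\| .$$

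For large $T_0$, the inequality $\|\xi\|\le K\|u\|$ therefore holds again at $t_{l+1}+\bar\tau$, and $\|u\|$ has at least doubled. It holds for $l=0$ when $x(0)$ is large and orthogonal to $\ker L$. □

### 3.2. Asynchronous sampling

We first study the linear system with $m=1$,

$$\dot x=-Cx+z+ku,\qquad\dot z=\alpha u,\qquad u=-Ly,\tag{6}$$

where $C=\operatorname{diag}(c_i)$ is zero or positive definite. Its state space $S$ consists of the triples $(x,z,y)$ with $z\in Z$, and also $x\in Z$ if $C=0$. We write states as $(x,z,b,u)$, where $b$ is the mean of $y$. Our target is the subspace

$$W=\{x=z=u=0\}\ \text{ if } C=0,\qquad W=\{z=u=0\}\ \text{ if } C>0 .$$

Let $H_s$, $s\in\mathbb R$, be the flow (5) with $y$ frozen. In a *round* with offsets $\theta\in\mathbb R^N$, agent $i$ samples at time $\theta_i-\tau_i$ and the sample arrives at $\theta_i$. If the solution is $H_s\xi$ before the round, it is $H_s\xi'$ afterwards for a unique $\xi'=:J_\theta\xi$.

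Let $x^\circ(s)$ be the $x$-component of $H_s\xi$, and put $\Delta=y'-y$ and $g_i(s)=p(c_i,s^+)$. Superposition of step responses gives

$$y_i'=x_i^\circ(\theta_i-\tau_i)+\sum_ja_{ij}\,g_i(\theta_i-\tau_i-\theta_j)\Delta_j,\tag{7}$$

$$z'=z+\alpha L(\theta\circ\Delta),\qquad x_i'=x_i-\sum_j\ell_{ij}\,p(c_i,-\theta_j)\Delta_j .\tag{8}$$

Each $g_i$ is strictly increasing and unbounded on $[0,\infty)$. System (7) is triangular in the order of arrival, so $J_\theta$ is a linear map that depends continuously on $(\theta,\tau)$. Near $\theta=0$ the sum in (7) vanishes and $J_\theta$ is smooth in $\theta$. An *$(n,D)$-product* is a map $J_{\theta^n}H_T\cdots J_{\theta^1}H_T$ with all $|\theta_i^l|\le D$.

The plan is to make the held values nearly agree, on a wrong value. Their small remaining disagreement then serves as a control input during the next long hold.

**Definition 3.** A pair $(z_0,b_0)$ is *good* if for every $x_0$ there are $n$, $D$ and a smooth $Z$-valued function $U(x,z,b,\epsilon)$, defined near $(x_0,z_0,b_0,0)$, such that:

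- $U=0$ when $\epsilon=0$;
- when $\epsilon>0$, some $(n,D)$-product with $T=1/\epsilon$ maps $(x,z,b,U)$ into $W$.

By linearity, nonzero multiples of good pairs are good.

**Lemma 2.** *If $C>0$, every pair with $b\ne0$ is good, with $n=1$.*

**Proof.** For $\zeta\in Z$ take $u=\epsilon(\zeta-z)/\alpha$, and put $\Lambda=kC^{-1}-\alpha C^{-2}$. Then

$$H_{1/\epsilon}(x,z,b,u)=\big(C^{-1}\zeta+\Lambda u+e^{-C/\epsilon}(x-C^{-1}z-\Lambda u),\ \zeta,\ b,\ u\big).$$

This is smooth across $\epsilon=0$ if the exponential is replaced by zero for $\epsilon\le0$. Apply $J_\theta$ with $\theta\in Z$ small. At $\epsilon=0$,

$$u'=-LC^{-1}\zeta,\qquad z'=\zeta+\alpha L\big(\theta\circ(C^{-1}\zeta-b\mathbf 1)\big).$$

Both vanish at $(\zeta,\theta)=0$. The Jacobian there is invertible, since $b\neq0$ and $C\mathbf 1\notin Z$. The implicit function theorem solves $u'=z'=0$ for $(\zeta,\theta)$, and the resulting $u$ is the required $U$. □

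**Lemma 3.** *Let $C=0$. If (4) holds and the network is not blocked, every pair with $z\ne0$ and $b\ne0$ is good.*

**Proof.** Now $p(s)=ks+\alpha s^2/2$ and $g(s)=p(s^+)$. For $X\in Z$, the choice

$$u=\frac{\epsilon^2(X-x)-\epsilon z}{\alpha/2+k\epsilon}\tag{9}$$

gives $H_{1/\epsilon}(x,z,b,u)=(X,\,z+\alpha u/\epsilon,\,b,\,u)$. This is smooth across $\epsilon=0$, where it equals $(X,-z,b,0)$.

*Step 1: transitions between pairs.* Put $G(\theta)=\sum_{i,j}a_{ij}g(\theta_i-\tau_i-\theta_j)$. By (7), the state $J_\theta(X,-z,b,0)$ has $y'=(b+\delta)\mathbf 1$ exactly when

$$b+\delta=X_i-(\theta_i-\tau_i)z_i+\delta\sum_ja_{ij}g(\theta_i-\tau_i-\theta_j)\quad\text{for all } i .$$

Suppose $G(\theta)\ne N$. Summing over $i$ shows that there is exactly one solution $(X,\delta)\in Z\times\mathbb R$, and that

$$\big(G(\theta)-N\big)\delta=(\theta-\tau)^\top z+Nb,\qquad(z',b')=(-z+\alpha\delta L\theta,\ b+\delta).\tag{10}$$

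In particular, the affine map $X\mapsto u'$ is invertible.

If $(z',b')$ is good, then so is $(z,b)$. Indeed, let $U'$ be the function of Definition 3 at the output state. Use (9), apply $J_\theta H_{1/\epsilon}$, and solve $u'=U'(x',z',b',\epsilon)$ for $X$. At $\epsilon=0$ this equation reads $u'=0$, so the implicit function theorem applies.

*Step 2: pairs with small $z$.* Fix $\sigma\in Z\setminus\{0\}$ and put

$$P(r)=(r\alpha L\sigma,\,1),\qquad q=\alpha\sigma^\top L\sigma>0,\qquad\mu=\alpha\tau^\top L\sigma .$$

We show that $P(r)$ is good for all small $r\ne0$, using two rounds.

Consider the last round first. For small $\theta\in Z$, it ends with $x'=z'=0$ and $y'=c\mathbf 1$ exactly when, with $\Delta=c\mathbf 1-y$ and $p$ applied entrywise,

$$z=-\alpha L(\theta\circ\Delta),\qquad x=L\big(p(-\theta)\circ\Delta\big),\qquad x+(\theta-\tau)\circ z+p(\theta-\tau)\circ u=c\mathbf 1 .$$

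Substitute the first two equations into the third. For $u=0$ it is solved by $(\theta,c)=0$, with linearization

$$(\theta,c)\mapsto b\operatorname{diag}(k-\alpha\tau_i)L\theta-c\mathbf 1 .$$

For $b\ne0$ this is invertible on $Z\times\mathbb R$, because the determinant of $\begin{pmatrix}\operatorname{diag}(k-\alpha\tau_i)&-\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$ is the sum in (4). So near any $(b,0)$ with $b\neq0$ there are smooth functions $\mathsf x(b,u),\mathsf z(b,u)$, vanishing at $u=0$, such that one round maps $(\mathsf x,\mathsf z,b,u)$ into $W$.

Set $u=\epsilon^2\omega$ with $\omega\in Z$, and apply $H_{-1/\epsilon}$. This gives

$$\Xi(\omega,b,\epsilon)=\big(\mathsf x-\mathsf z/\epsilon+(\alpha/2-k\epsilon)\omega,\ \ \mathsf z-\alpha\epsilon\omega,\ \ b,\ \ \epsilon^2\omega\big).$$

The map $\Xi$ is smooth across $\epsilon=0$, where it equals $(\alpha\omega/2,0,b,0)$. For $\epsilon>0$, a hold and a round take $\Xi$ into $W$.

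For the preceding round, let $z_0=r\alpha L\sigma$. For small $\theta$, the state $J_\theta(X,-z_0,1,0)$ has

$$y'=X-(\theta-\tau)\circ z_0,\qquad z'=-z_0+\alpha L\big(\theta\circ(y'-\mathbf 1)\big).$$

At $r=0$, the equations $u'=z'=0$ have the solution $(X,\theta)=0\in Z^2$, with invertible Jacobian $(X,\theta)\mapsto(-LX,-\alpha L\theta)$. Hence they have a regular solution near zero for all small $r$, and it has $y'=b_1\mathbf 1$ for some $b_1$. If $b_1=0$, then $\theta=-r\sigma$, and summing the entries of $y'$ gives $r(qr+\mu)=0$. So $b_1\ne0$ for small $r\ne0$.

Now use (9) and solve $J_\theta H_{1/\epsilon}(x,z,b,u)=\Xi(\omega,b',\epsilon)$ for $(X,\theta,\omega,b')$. At $\epsilon=0$, the $u$- and $z$-components are the regular equations just considered, and the other two components determine $\omega$ and $b'$. The Jacobian is block triangular and invertible. Thus $P(r)$ is good.

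*Step 3: descent along a line.* With $\theta=\lambda\sigma$, transition (10) takes $P(r)$ to a multiple of $P(r')$, where

$$\big(G(\lambda\sigma)-N\big)\delta=r(q\lambda-\mu)+N,\qquad r'=-r+\frac{\delta(\lambda+r)}{1+\delta}.\tag{11}$$

Put $q_\pm=\frac\alpha2\sum a_{ij}\big((\sigma_i-\sigma_j)^\pm\big)^2$. By (1), $q_\pm>0$ and $q_++q_-=q$. The function $\lambda\mapsto G(\lambda\sigma)$ is convex, vanishes near $0$, and is asymptotic to $q_\pm\lambda^2$ as $\lambda\to\pm\infty$. It therefore takes the value $N$ exactly twice.

We claim that $P(r)$ is good for every $r\ne0$ in each of these cases:

- (a) $q_+\ne q_-$;
- (b) $q_+=q_-$, and all delays equal $\bar\tau<k/\alpha$;
- (c) $\mu\ne0$.

In case (a), $r'/r\to q_\mp/q_\pm$ as $\lambda\to\pm\infty$, and one of these limits lies in $(0,1)$.

In case (b), $\mu=0$. By (1), $G(\lambda\sigma)=q\lambda^2/2+d|\lambda|+O(1)$ with $d=\frac12(k-\alpha\bar\tau)\sum a_{ij}|\sigma_i-\sigma_j|>0$. Expanding (11) gives

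$$\frac{r'}r=1+\frac2\lambda\Big(\frac N{qr}-r\Big)-\frac{4d}{q|\lambda|}+O(\lambda^{-2}).$$

This lies in $(0,1)$ for large $\lambda$ of a suitable sign.

In both cases, let $r_*>0$ be the supremum of the $\varrho$ such that $P(r)$ is good for $0<|r|<\varrho$. If $r_*$ were finite, then by continuity every $r$ near $\pm r_*$ would have a transition with $0<|r'|<r_*$. By Step 1 this contradicts the choice of $r_*$.

In case (c), put $\lambda_0(r)=\mu/q-N/(qr)$. Let $E$ be the finite set of $r\neq0$ for which $G(\lambda_0(r)\sigma)=N$ or $G(\lambda_0(-r)\sigma)=N$. For $r\notin E$, the choice $\lambda=\lambda_0(r)$ gives $\delta=0$ and $r'=-r$. So $P(r)$ is good exactly when $P(-r)$ is.

Define $r_*$ as before, but disregarding the points of $E$, and suppose it is finite. The values of $\lambda_0(r)+r$ at $r=\pm r_*$ add up to $2\mu/q\ne0$. Choose $r_0\in\{\pm r_*\}$ at which this value is nonzero. The first equation in (11) can be written as

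$$\lambda=\lambda_0(r)+\delta\,\frac{G(\lambda\sigma)-N}{qr}.$$

Since $G$ is locally Lipschitz, the contraction principle gives a solution $\lambda$ near $\lambda_0(r_0)$, continuous in $(r,\delta)$ near $(r_0,0)$. If $r\notin E$, this solution has $G(\lambda\sigma)\ne N$. As $\delta$ varies, $r'$ covers a fixed neighborhood of $-r_0$, for every $r$ close enough to $r_0$. That neighborhood contains good values. Hence all $r\notin E$ near $\pm r_*$ are good, a contradiction.

Finally, let $r\in E$. Near $\lambda=0$ we have $G=0$, and (11) makes $r'$ a nonconstant rational function of $\lambda$. It takes a value outside $E\cup\{0\}$, so $P(r)$ is good. The claim follows.

*Step 4: choice of the line.* A pair with $z\ne0$ and $b\ne0$ is a multiple of $P(1)$ for some $\sigma$. If the delays are equal and below $k/\alpha$, then (a) or (b) applies.

Otherwise $L\ne L^\top$ or $\tau\notin\mathbb R\mathbf 1$, since the network is not blocked. The set $\Omega$ of $\sigma\in Z$ satisfying (a) or (c) is open and invariant under nonzero scaling. It is nonempty if $\tau\notin\mathbb R\mathbf 1$, because $LZ=Z$. It is also nonempty if some $a_{ij}\ne a_{ji}$, because

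$$q_+-q_-=\frac\alpha2\sum_{i<j}(a_{ij}-a_{ji})(\sigma_i-\sigma_j)|\sigma_i-\sigma_j|$$

then fails to be twice differentiable at generic points of the corresponding hyperplane $\sigma_i=\sigma_j$.

Choose $\sigma\in\Omega$ with $\sigma^\top z\ne0$. At one of the two roots $\lambda_1$ of $G(\lambda\sigma)=N$ we have $(\lambda_1\sigma-\tau)^\top z+Nb\ne0$. Let $\theta=\lambda\sigma$ and $\lambda\to\lambda_1$ in (10). Then $|\delta|\to\infty$ and $z'/b'\to\alpha L(\lambda_1\sigma)$. So $(z',b')$ is eventually good by Step 3, and $(z,b)$ is good by Step 1. □

**Lemma 4.** *Under the hypotheses of Lemma 2 or Lemma 3, there are $n,D,T_1$ such that for every $T\ge T_1$, each state in $S$ is mapped into $W$ by some $(n,D)$-product. If $C>0$, one can take $n=4$.*

**Proof.** Since $J_0H_TW\subset W$, products may be lengthened. Arguing by contradiction, it suffices to prove the following. Given any sequence $T\to\infty$ and nonzero states $\xi_T$, there are fixed $n,D$ that work along a subsequence, with $n=4$ if $C>0$.

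States may be multiplied by nonzero numbers at any stage. So we may assume $H_T\xi_T\to\xi\ne0$.

*First round.* Some $J_\theta\xi$ has $u'\ne0$. Suppose not. Then (7) for small $\theta$, together with analyticity, gives $x^\circ\equiv a\mathbf 1$ for a constant $a$. By (6), $u=0$ and $z=aC\mathbf 1$. The definition of $S$ forces $a=0$, so $\xi=(0,0,b,0)$ with $b\ne0$. But then $\theta=(0,2\bar\tau,\dots,2\bar\tau)$ gives $y_1'=0$, and $y_j'\ne0$ whenever $a_{j1}>0$. This is a contradiction.

Apply such a round and then $H_T$. By (5), after rescaling the states converge to a state with $x=X$, $z=CX$ and $y=0$. Here $X=u'$ if $C=0$, and $X=C^{-1}u'$ if $C>0$. This state is fixed by the flow, and (7) becomes

$$y_i'=X_i+\sum_ja_{ij}\,g_i(\theta_i-\tau_i-\theta_j)\,y_j' .\tag{12}$$

*Second round.* The vector $X$ has a positive entry. Order the agents starting from that entry, so that each later agent has an earlier in-neighbor. By (12), we can choose increasing offsets one after another so that all samples are positive. The last sample, say that of agent 1, can be made arbitrarily large with the others fixed. Then $u_1'\to-\infty$, while the other entries of $u'$ stay bounded below. Fix a sufficiently large last offset. After $H_T$, rescaling and a change of sign, the limit again has the form above, now with $X_1>0$ and $X_1>X_j$ for $j\ne1$.

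*Third round.* We construct offsets $\theta^0$ for which every sample in (12) equals $X_1$. Start with $\theta_1^0=0$. If the agents in a set $A$ have been assigned offsets, consider

$$s\mapsto X_i+X_1\sum_{j\in A}a_{ij}\,g_i(s-\tau_i-\theta_j^0),\qquad i\notin A .$$

By strong connectivity, at least one of these nondecreasing functions reaches $X_1$. Take one that does so first, let $\theta_i^0$ be that time, and add $i$ to $A$. The new terms vanish for $s\le\theta_i^0$. Hence the offsets are produced in nondecreasing order, and later choices do not affect earlier samples.

The output of this round has $u'=0$ and $b'=X_1\ne0$. If $C=0$, it also has $z'=\alpha X_1L\theta^0\ne0$. Its pair is therefore good. Let $U$ be the corresponding function.

Keep $\theta_1=0$ and vary the other offsets near $\theta^0$. Each $y_i'$ with $i\neq1$ depends only on $\theta_i$ and the earlier offsets. It increases strictly with $\theta_i$, because all samples are positive and the sum in (12) is nonzero. Since $y_1'$ is fixed, the map $\theta\mapsto u'$ is injective. By invariance of domain it has a continuous inverse $v\mapsto\theta(v)$ on a small closed ball $B\subset Z$ about $0$.

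Apply $J_{\theta(v)}$ to the actual states instead of their limit. Uniformly on $B$, we have $u'=v+o(1)$ and $U(x',z',b',1/T)=o(1)$. For large $T$, the continuous map $v\mapsto v-u'+U$ therefore sends $B$ into itself. At a Brouwer fixed point $u'=U$, and Definition 3 supplies the remaining rounds. □

**Theorem 2.** *Suppose that (4) holds and the network is not blocked. There are $n_0,D_0,T_1$, depending only on $L,k,\alpha,\tau$, such that for every $T\ge T_1$ there is a universal schedule with*

$$|t_l^i-lT|\le D_0,\qquad t_{l+n_0}^i=t_l^i+n_0T\qquad(l\ge1).\tag{13}$$

*More precisely, there are $\gamma_0,\eta>0$, depending also on $T$, such that $\gamma\bar\rho\le\gamma_0$ implies*

$$\|x_i(t)-x^*\|=O\big(e^{-\gamma\underline mt/2}\big)$$

*for every dimension, every initial state and all costs satisfying Assumption 1. This remains true if the instant and the delay of each sample with $l\ge1$ are perturbed arbitrarily by at most $\eta$.*

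**Proof.** Take $C=0$. Then $J_0H_TW=\{0\}$, so by Lemma 4 each state is annihilated by some $(n+1,D)$-product. Fix a basis of $S$. Annihilate its first vector, then the image of its second vector, and so on. The composition is a product $\Phi=0$ of $n_0=(3N-2)(n+1)$ rounds.

Repeat its offsets periodically and set $t_l^i=lT+\theta_i^l-\tau_i$. Then (13) holds with $D_0=D+\bar\tau$. For large $T$, no sample is in transit at the times $(l+\frac12)T$. The transition map of (6) on $S$ over each period starting at $(jn_0+\frac12)T$ is $H_{T/2}\Phi H_{-T/2}=0$. By continuity, its norm is at most $1/2$ under all sufficiently small perturbations of instants and delays. This defines $\eta$.

Now regard $-\gamma\Psi$ in (3) as an input. Write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the orthogonal projection onto $\ker L$. The unforced system acts separately on each of the $m$ coordinates. In each coordinate, its state is the sum of an element of $S$ and a stationary state with $x=y\in\mathbb R\mathbf 1$ and $z=0$. Superposition therefore gives $M\ge1$ and $\beta>0$, independent of the costs, the dimension and the perturbations, such that

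$$\|x^\perp(t)\|+\|z(t)\|\le Me^{-\beta t}\|\xi(0)\|+M\gamma\int_0^te^{-\beta(t-s)}\|\Psi(s)\|\,ds .\tag{14}$$

Let $\gamma_0=\beta/(8M)$ and $\nu=\gamma\underline m/2\le\beta/2$, and put $I(t)=\int_0^te^{2\nu s}x^\top\Psi\,ds$. Strong convexity and cocoercivity of the gradient [13, Theorem 2.1.5] give

$$\underline m\|x\|^2\le x^\top\Psi,\qquad\|\Psi\|^2\le\bar\rho\,x^\top\Psi .$$

By (14) and Young's convolution inequality, the $L^2[0,t]$ norm of $e^{\nu s}x^\perp$ is at most $K+(2M\gamma/\beta)\sqrt{\bar\rho I}$, with $K$ independent of $t$. Moreover,

$$\frac d{dt}\frac12\|x^\parallel\|^2=-\gamma x^\top\Psi+\gamma(x^\perp)^\top\Psi .$$

Multiplying by $e^{2\nu t}$ and integrating, we obtain

$$\frac12e^{2\nu t}\|x^\parallel(t)\|^2\le K'(1+\sqrt I)+\Big(\frac\nu{\underline m}-\gamma+\frac{2M\gamma^2\bar\rho}\beta\Big)I\le K'(1+\sqrt I)-\frac\gamma4I .$$

Hence $I$ is bounded and $x^\parallel=O(e^{-\nu t})$. The Cauchy–Schwarz inequality in (14) gives the same bound for $x^\perp$. □

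If the schedule may depend on the curvature of the costs, the gradient gain can be fixed in advance as well.

**Theorem 3.** *Fix $L$, arbitrary positive gains and delays, and quadratic costs that satisfy Assumption 1 and have commuting Hessians. There are $D_0,T_1$ such that for every $T\ge T_1$, some schedule of the form (13) with $n_0=5m(3N-1)$ gives*

$$\|x_i(t)-x^*\|=O\big(e^{-\gamma\underline mt/(15mN)}\big).$$

*The schedule does not depend on the initial state or on the linear terms of the costs.*

**Proof.** In a common eigenbasis of the Hessians, (3) splits into $m$ systems (6) with $C\ge\gamma\underline mI$. By Lemma 4, four rounds take any given state of one such system into $W$. On $W$, the map $J_0H_T$ has norm $O(e^{-\gamma\underline mT})$. Every factor $J_\theta H_T$ with bounded offsets has norm $O(T)$.

Choose a basis of $m(3N-1)$ vectors, each lying in one system, and treat their successive images in this way. The resulting product satisfies $\|\Phi\|=O(T^{n_0}e^{-\gamma\underline mT})$. Repeat it periodically, as in the proof of Theorem 2. The period is $n_0T$ and $n_0<15mN$, so the stated rate holds for large $T$. □

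### 3.3. Asynchronous sampling in blocked networks

**Theorem 4.** *Suppose that the network is blocked, and fix $4\bar\tau\le T_{\min}\le T_{\max}$. Let $f_i(x)=\frac12\|x-\pi_i\|^2$, with the $\pi_i$ not all equal, and let all $x_i(0)=x^*$. There is $\gamma_1>0$ such that for $0<\gamma\le\gamma_1$, the trajectory of (2) is unbounded under every schedule with intervals in $[T_{\min},T_{\max}]$.*

**Proof.** Work in a coordinate in which the $\pi_i$ differ. Then (6) holds with $C=\gamma I$, $x(t)\in Z$ and $z(0)\ne0$. Also $y=0$ on $[0,\bar\tau]$, and we extend $y$ by zero to negative times. The constants below are independent of the schedule and of $\gamma$.

We first bound the state by the jumps of $y$. Let $T_w=4T_{\max}$ and $I_n=[nT_w,(n+1)T_w)$. Let $\Sigma_n$ be the sum of the squared jumps of all $y_i$ in $I_n$, and put $\varepsilon=\sqrt{\Sigma_n}+\gamma\sup_{I_n}\|x\|$. The number of jumps in $I_n$ is bounded. So on $I_n$ the solution differs by $O(\varepsilon)$ from the flow with $C=0$ and $y$ frozen, started at $nT_w$.

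Each agent has three samples that are both taken and delivered in $I_n$. Consequently the polynomial

$$x_i-y_i+(z_i+ku_i)s+\alpha u_is^2/2,$$

with coefficients evaluated at $nT_w$, is $O(\varepsilon)$ at three points at least $T_{\min}$ apart. Hence $u$, $z$ and $x-y$ are $O(\varepsilon)$. Since $x\in Z$ and $u=-Ly$, the whole state is $O(\varepsilon)$. For small $\gamma$ this yields

$$\sup_{I_n}\|\xi\|^2\le K\Sigma_n .\tag{15}$$

Let $L^{-1}$ denote the inverse of $L$ on $Z$. For $t\ge\bar\tau$ define

$$V(t)=\frac1{2\alpha}z(t)^\top L^{-1}z(t)+y(t)^\top x(t-\bar\tau)-\frac12\|y(t)\|^2 .$$

Then $V(\bar\tau)>0$. When a sample of agent $i$ arrives, $y_i$ becomes $x_i(t-\bar\tau)$, so $V$ increases by half the square of the jump. Between arrivals, the symmetry of $L$ gives, with $\varphi_{ij}=y_i-y_j$,

$$\dot V=\sum_{i<j}a_{ij}\varphi_{ij}(t)\Big[\alpha\int_0^{\bar\tau}\varphi_{ij}(t-s)\,ds-k\varphi_{ij}(t-\bar\tau)\Big]-\gamma\,y(t)^\top x(t-\bar\tau).\tag{16}$$

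Among any three jump times of $\varphi_{ij}$, two belong to the same agent. Lemma 1 therefore applies to $\varphi_{ij}$ cut off at any arrival time of agent $i$. It shows that the integral of the $(i,j)$ term of (16) up to that time is nonnegative. Using the last such arrival in $I_n$, the integral up to the end of $I_n$ is at least $-K'\sup_{I_n}\|\xi\|^2$.

By (15), the last term of (16) contributes at least $-\gamma KT_w\sum_{l\le n}\Sigma_l$. For small $\gamma$ this is at least $-\frac14\sum_{l\le n}\Sigma_l$. Finally, $V\le K'\sup_{I_n}\|\xi\|^2$ just before the end of $I_n$. Combining these estimates with (15), we find

$$A_n:=4V(\bar\tau)+\sum_{l\le n}\Sigma_l\le K''\Sigma_n\qquad(n\ge0).$$

Thus $A_n-A_{n-1}\ge A_{n-1}/K''$ and $A_0>0$. So $A_n$ and $\Sigma_n$ grow exponentially. The jumps of $y$ are differences of samples of $x$, so $x$ is unbounded. □

Theorems 2 and 4 together answer the question of Section 2.2.

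**Corollary 1.** *Under (4), universal schedules with arbitrarily large $T_{\min}$ exist if and only if the network is not blocked.*

**Remark 1.** The smallness of $\gamma$ does not by itself explain Theorem 2, since the bound $T_0$ in Theorem 1 is uniform as $\gamma\to0$. Theorem 4 also covers event-triggered clocks whose intervals stay in the stated range.

**Remark 2.** Theorems 2 and 3 are existence results. The offsets depend on the whole graph and on the delays. As $T$ grows, the transients may become large, and the margins $\gamma_0$ and $\eta$ may become small.

## 4. Examples

**(1) The dichotomy.** Let $k=\alpha=1$ and $N=3$, with unit weights. The undirected triangle with delays $(2,2,2)$ has no universal schedule with $T_{\min}\ge8$. The directed triangle with the same delays has universal schedules with arbitrarily large $T_{\min}$. So does the undirected triangle with the larger delays $(2,2,3)$.

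**(2) An explicit schedule.** To illustrate Theorem 3, take two agents with unit weights, $k=\alpha=\gamma=\tau_1=\tau_2=1$ and $f_i(x)=\frac12(x-\pi_i)^2$. By (3), $x-z$ decays as $e^{-t}$ under every schedule. On the invariant subspace $x=z=(v,-v)$ we have $\dot v=y_2-y_1$.

Under synchronous sampling, an interval of length $T>1$ maps $(v,y_1)$ to $\big(v-2Ty_1,\ v-2(T-1)y_1\big)$. The determinant is $2$, so the error system is unstable for every synchronous schedule.

Now repeat the following pattern of arrivals, in which every sampling interval is at least $20$. The last two columns give the exact values of $(v,y_1,y_2)$ along two solutions.

| Sample arriving | Time since previous row | Solution A | Solution B |
|---|---|---|---|
| both | – | $(15073/14301,\ 1,\ -1)$ | $(-95,\ 0,\ 0)$ |
| agent 1 | $97+386/14301$ | $(-193,\ -191,\ -1)$ | $(-95,\ -95,\ 0)$ |
| agent 2 | $297/95$ | $(401,\ -191,\ -211)$ | $(202,\ -95,\ -107)$ |
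| agent 2 | $21$ | $(-19,\ -191,\ -1)$ | $(-50,\ -95,\ 38)$ |
| agent 1 | $1/10$ | $(0,\ -1,\ -1)$ | $(-36.7,\ -39.2,\ 38)$ |
| both | $20$ | $(0,\ 0,\ 0)$ | $(1507.3,\ 1430.1,\ -1430.1)$ |

One period annihilates A and maps B to a multiple of the initial value of A. After a joint arrival $y_2=-y_1$, so the period map is nilpotent on the subspace $x=z$. Every trajectory therefore converges to the optimum as $O(e^{-t})$.

## 5. Conclusion

For the algorithm of [3] with fixed coupling gains and known constant delays satisfying (4), we have determined when arbitrarily slow schedules can serve all costs at small gradient gain. They can unless the weights are symmetric and the delays share a common value of at least $k/\alpha$. Three cases remain open: delays violating (4) in unblocked networks, intervals shorter than four delays in blocked networks, and the extension of Theorem 3 to noncommuting Hessians.
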